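# A SHORT PROOF OF THE SHARP LOWER BOUND FOR SEQUENTIAL NONPARAMETRIC REGRESSION IN A GENERAL SETTING

Claude

*Autonomous unpublished manuscript*

> Efromovich (1996) found the exact constant in the local minimax lower bound for sequential estimation of a response function $f$ from iid pairs with density $p(y|f(x))\pi(x)$. We give a short, self-contained proof that treats analytic hyperrectangles and Sobolev ellipsoids together. The family $p(y|\theta)$ is assumed either to be uniformly locally asymptotically normal with the usual norming $(nI(\theta))^{-1/2}$, or to have a continuous positive Fisher information $I(\theta)$. At the center $f_0$ of localization, $\pi(x)I(f_0(x))$ must be bounded away from zero and infinity, but need not be continuous. Only the mean of the stopping time is restricted. The proof divides a stationary Gaussian prior by the square root of the information and projects it onto a convex set of admissible responses. Under further regularity conditions, and given a pilot estimator, we also verify that the bound is attained. For the ellipsoid this requires a correction of the published cutoff.

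*Key words and phrases.* Nonparametric regression, Pinsker constant, sequential estimation, van Trees inequality, Hellinger distance.

## 1. Introduction

Let $Z_i=(Y_i,X_i)$, $i=1,2,\dots$, be iid with density $p(y|f(x))\pi(x)$, where $x\in[0,1]$ and only $f$ is unknown. A sequential estimator $\hat f_\tau$ is a function of $Z^\tau=(Z_1,\dots,Z_\tau)$, where $\tau$ is a stopping time. We require that

$$E_f\{\tau\}\le n \tag{1.1}$$

for every $f$ in the class under study. Efromovich (1996) requires $E_f\{(\tau/n)^\beta\}\le1$ for some $\beta>1$, which implies (1.1). His main result, Theorem 2.1, is an asymptotically exact lower bound for the minimax mean integrated squared error. Our aim is a simpler proof of that bound.

Results of this kind begin with Pinsker (1980), and Golubev (1991) derives them from local asymptotic normality. The present setting has two added difficulties: the information varies with $x$, and the sample size is random. Efromovich (1996) meets the first by the Toeplitz eigenvalue theorem of Grenander and Szegö (1958) for the hyperrectangle. For the ellipsoid he uses a partition of $[0,1]$ and the special basis of Golubev and Nussbaum (1990). Both cases are then referred to the sequential lower bound of Efromovich (1989).

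The simplest earlier proofs known to us use the inequality of van Trees (1968); see Gill and Levit (1995) and Belitser and Levit (1995). Closest to our problem is Galtchouk and Pergamenshchikov (2009), who treat heteroscedastic regression with a fixed sample size. Their lower bound uses Gaussian noise, a partition with smooth cutoff functions and tail estimates for the prior. Versions of the van Trees inequality based on the Hellinger distance are due to Gassiat and Stoltz (2024) and Takatsu and Kuchibhotla (2024). Young (2026) gives a version for priors that do not vanish at the boundary.

Our proof also uses this inequality, together with two devices that we have not found in earlier proofs. First, the prior is a stationary Gaussian polynomial divided by $[\pi(x)I(f_0(x))]^{1/2}$. This makes the information the same in every direction, so no partition, special basis or eigenvalue theorem is needed. Second, the data are generated by the nearest admissible response rather than by the random function itself. Projection onto a convex set does not increase distances, so the information bound holds on the whole parameter space and (1.1) always applies. Neither the prior nor the stopping time has to be truncated.

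Section 2 states the lower bound and Section 3 discusses its attainment. All proofs are in Section 4.

## 2. Lower bound

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,1)$. Put $\varphi_0=1$, $\varphi_{2k-1}(x)=\sqrt2\sin(2\pi kx)$ and $\varphi_{2k}(x)=\sqrt2\cos(2\pi kx)$. Without an argument, $\pi$ denotes the number, except in $F(\pi,f)$, $I_H(\pi,f)$ and $I_{\mathscr E}(\pi,f)$ below. For $g=\sum_j g_j\varphi_j$ set

$$\|g\|_\alpha^2=g_0^2+\sum_{k\ge1}\bigl(1+(2\pi k)^{2\alpha}\bigr)(g_{2k-1}^2+g_{2k}^2).$$

The class $\mathscr G$ is either the analytic hyperrectangle or the ellipsoid:

$$H(\alpha,Q)=\{g:\ |g_0|\le Q,\ |g_{2k-1}|,|g_{2k}|\le Qe^{-\alpha k},\ k\ge1\},\qquad \alpha>0,$$

$$\mathscr E(\alpha,Q)=\{g:\ \|g\|_\alpha^2\le Q\},\qquad \alpha>1/2 .$$

Both are closed convex sets of continuous periodic functions.

The laws $P_\theta$ have jointly measurable densities $p(y|\theta)$ with respect to a measure $\mu$, for $\theta$ in an open interval $\Theta$. The center $f_0$ is continuous and periodic, as every member of $\mathscr G$ is, and takes values in $K=[a,b]\subset\Theta$, where $a<b$. We study

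$$R_n=\inf_{\hat f_\tau}\ \sup\bigl\{E_f\|\hat f_\tau-f\|^2:\ f-f_0\in\mathscr G,\ \|f-f_0\|\le\rho\bigr\}.$$

Here $f$ takes values in $\Theta$. The infimum is over all sequential estimators satisfying (1.1), and they may depend on $f_0,\rho,\alpha,Q$.

We assume one of two conditions on the family and on a function $I:K\to(0,\infty)$.

**A1.** *Uniform local asymptotic normality (ULAN) on $K$.* Whenever $t_n\in K$, $u_n\to u$ and $s_n=t_n+u_n(nI(t_n))^{-1/2}\in K$, we have under $P^n_{t_n}$

$$L_n:=\sum_{i=1}^n\ln\frac{p(Y_i|s_n)}{p(Y_i|t_n)}=u\Delta_n-\frac{u^2}{2}+o_P(1),$$

where $\Delta_n$ is asymptotically standard normal.

**A2.** The map $\theta\mapsto\sqrt{p(\cdot|\theta)}$ has an $L_2(\mu)$-derivative $\psi_\theta$ at each $\theta\in K$, and $I(\theta)=4\int\psi_\theta^2\,d\mu$ is continuous on $K$.

We also assume that

$$0<m\le J(x):=\pi(x)I(f_0(x))\le M<\infty,\qquad x\in[0,1]. \tag{2.1}$$

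The constants in the bound are defined by

$$F(\pi,f)=\Bigl[\int_0^1\frac{dx}{\pi(x)I(f(x))}\Bigr]^{-1},\qquad I_H(\pi,f)=\alpha F(\pi,f),$$

$$I_{\mathscr E}(\pi,f)=Q^{-1/2\alpha}P_*^{-(2\alpha+1)/2\alpha}F(\pi,f),$$

where $P_*=[\alpha/(\pi(\alpha+1))]^{2\alpha/(2\alpha+1)}(2\alpha+1)^{1/(2\alpha+1)}$ is the Pinsker constant.

**THEOREM 2.1.** *Assume* A1 *or* A2, *and* (2.1). *Then, for every $\rho>0$,*

$$\liminf_{n\to\infty}\ \frac{n}{\ln n}\,I_H(\pi,f_0)\,R_n\ge1\qquad\text{if }\mathscr G=H(\alpha,Q), \tag{2.2}$$

$$\liminf_{n\to\infty}\ [nI_{\mathscr E}(\pi,f_0)]^{2\alpha/(2\alpha+1)}R_n\ge1\qquad\text{if }\mathscr G=\mathscr E(\alpha,Q). \tag{2.3}$$

Letting $\rho\to0$ gives Theorem 2.1 of Efromovich (1996). The continuity requirement in his condition (2.1) is not needed.

**REMARK 2.1.** His definition of ULAN does not name the norming sequence, while his theorem is stated in terms of $I$. Condition A1 takes the usual norming for iid observations [Ibragimov and Khasminskii (1981)]. His proof likewise treats $I$ as the information in the ULAN expansion. If $I$ is defined by $L_2$-differentiation and is continuous, as under his conditions R1–R3, then A2 applies and the norming plays no role. We make no claim about a discontinuous $I$ that is unrelated to the norming.

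## 3. Sharp-optimal estimation

To show that the constants are exact, we return to the scoring estimator of Efromovich (1996). The method is his, and only the cutoff for the ellipsoid is changed. In this section every member of $\mathscr G$ takes values in $K$. We use four of his regularity conditions, with his numbering.

**R2.** The derivative $\psi_\theta$ exists and $I(\theta)=4\int\psi_\theta^2d\mu>0$ on $\Theta$.

**R3.** For almost all $y$, $\psi_\theta(y)$ is absolutely continuous in $\theta$, and $\int(\partial\psi_\theta/\partial\theta)^2d\mu$ is bounded on $\Theta$.

**R4.** The density $\pi(x)$ is continuous and positive on $[0,1]$.

**R5.** For almost all $y$, $\ell(y|\theta)=\ln p(y|\theta)$ has three derivatives in $\theta$, with $|\ell''|\le M_2(y)$ and $|\ell'''|\le M_3(y)$ on $K$. The expectations $E_\theta\{M_2^2(Y)\}$ and $E_\theta\{M_3(Y)\}$ are bounded on $K$.

Let $\tilde f$ be a pilot estimator with values in $K$, based on the first $r=o(n)$ observations, such that

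$$\sup_{f\in\mathscr G}E_f\|\tilde f-f\|^4=o(n^{-1}). \tag{3.1}$$

Put $\hat f=\sum_{j=0}^{2N}w_j\hat\theta_j\varphi_j$, where

$$\hat\theta_j=\langle\tilde f,\varphi_j\rangle+\frac1{n-r}\sum_{i=r+1}^n\frac{\varphi_j(X_i)\,\ell'(Y_i|\tilde f(X_i))}{\pi(X_i)I(\tilde f(X_i))}.$$

For the hyperrectangle take $N=\lfloor\ln n/(2\alpha)\rfloor$ and $w_j=1$. For the ellipsoid take $w_0=1$, $w_{2k-1}=w_{2k}=1-(k/N)^\alpha$ and $N=\lfloor W(nF(\pi,\tilde f))\rfloor$, where

$$W(t)=\Bigl[\frac{tQ(\alpha+1)(2\alpha+1)}{2\alpha(2\pi)^{2\alpha}}\Bigr]^{1/(2\alpha+1)}.$$

Direct substitution shows that, with $F=F(\pi,f)$ and $W=W(nF)$,

$$\frac{Q}{(2\pi W)^{2\alpha}}=\frac{2W}{nF}\,\frac{\alpha}{(\alpha+1)(2\alpha+1)},\qquad [nI_{\mathscr E}(\pi,f)]^{-2\alpha/(2\alpha+1)}=\frac{2W}{nF}\,\frac{\alpha}{\alpha+1}. \tag{3.2}$$

Let $R_n^*(f)$ denote $\ln n/(nI_H(\pi,f))$ for the hyperrectangle and $[nI_{\mathscr E}(\pi,f)]^{-2\alpha/(2\alpha+1)}$ for the ellipsoid.

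**THEOREM 3.1.** *Under* R2–R5 *and* (3.1),

$$\sup_{f\in\mathscr G}\ E_f\|\hat f-f\|^2/R_n^*(f)=1+o(1).$$

**EXAMPLE 3.1.** Formula (3.5) of Efromovich (1996) uses $W(n)$ in place of $W(nF)$, and with that cutoff the assertion can fail. Let the design be uniform and the noise additive $N(0,s^2)$, so that $F=s^{-2}$. Given the pilot, each $\hat\theta_j$ has variance at least $s^2/n$. Hence the risk is at least $s^2n^{-1}\sum_jw_j^2$. For $N=\lfloor W(n)\rfloor$, the ratio of this quantity to $R_n^*(f)$ tends to $2\alpha(2\alpha+1)^{-1}s^{2/(2\alpha+1)}$, which exceeds 1 for large $s$.

## 4. Proofs

Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $1-h^2/2$ is the affinity $\int\sqrt{dP\,dP'}$. Abbreviate $h(P_s,P_t)$ to $h(s,t)$.

We use three elementary lemmas, which are proved after Theorem 2.1. None is new in substance. The second is a Hellinger form of Wald's identity. The third is the van Trees inequality, obtained by shifting the joint law of parameter and data as in Gassiat and Stoltz (2024) and Takatsu and Kuchibhotla (2024).

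**LEMMA 4.1.** *Under* A1 *or* A2, *for every $\varepsilon>0$ there is $\delta>0$ such that*

$$4h^2(s,t)\le(1+\varepsilon)I(\theta)(s-t)^2$$

*for all $s,t,\theta\in K$ with $|s-\theta|\le\delta$ and $|t-\theta|\le\delta$.*

**LEMMA 4.2.** *Let the observations be iid with law $P$ or $P'$, and let a stopping time $\tau$ have mean at most $n$ in both cases. Then the squared Hellinger distance between the two laws of $Z^\tau$ is at most $nh^2(P,P')$.*

**LEMMA 4.3.** *Let $\theta$ be a vector of independent $N(0,v_j)$ variables, $v_j>0$. Given $\theta$, let the data have law $\Lambda_\theta$ from a dominated family such that $4h^2(\Lambda_\theta,\Lambda_{\theta'})\le\kappa|\theta-\theta'|^2$ for all $\theta,\theta'$. Then, for every statistic $T$ and every vector $u$,*

$$E(T-u\cdot\theta)^2\ge\sum_j\frac{u_j^2}{\kappa+v_j^{-1}}.$$

**PROOF OF THEOREM 2.1.** Write $F=F(\pi,f_0)$ and $\sigma=J^{-1/2}$, so that $\|\sigma\|^2=1/F$. Let $\sigma_d$ be the Fourier sum of $\sigma$ with frequencies up to $d$. Then $\|\sigma_d\|^2\le1/F$ and $\|\sigma-\sigma_d\|\to0$.

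Let $N=N(n)\to\infty$ with $N\ln n=o(\sqrt n)$. Let $\lambda$ be a continuous function on $[0,1]$ that is positive on $[0,1)$ and bounded by $L$. Put $\lambda_k=\lambda((k-1)/N)$ and

$$\xi(x)=\sum_{j=1}^{2N}\theta_j\varphi_j(x),$$

where the $\theta_j$ are independent, and $\theta_{2k-1},\theta_{2k}$ are $N(0,\lambda_k/n)$. Since $\varphi_{2k-1}^2+\varphi_{2k}^2=2$, the variance $V$ of $\xi(x)$ does not depend on $x$, and $V\le2NL/n$.

Suppose that for some $c\in(0,1)$ and every fixed $d$,

$$\Pr\{\sigma_d\xi\in c\,\mathscr G\}\to1, \tag{4.1}$$

where $c\,\mathscr G=\{cg:g\in\mathscr G\}$. Steps 1–3 show that then

$$\liminf_{n\to\infty}\frac{nF}{2N}R_n\ge\int_0^1\frac{\lambda(t)}{1+\lambda(t)}\,dt. \tag{4.2}$$

Step 4 chooses $N$ and $\lambda$ for each class.

*Step 1 (Projection).* Fix $\varepsilon>0$ and take $\delta\le\rho$ from Lemma 4.1. The set

$$\mathscr C=\{f:\ f-f_0\in\mathscr G,\ \ a\le f\le b,\ \ |f-f_0|\le\delta\}$$

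lies in the class defining $R_n$. It is closed and convex in $L_2(0,1)$. Let $\Pi$ be the nearest-point map onto $\mathscr C$ for the equivalent Hilbert norm $\|g\|_J^2=\int g^2J\,dx$. As for any closed convex set,

$$\|\Pi g-\Pi g'\|_J\le\|g-g'\|_J.$$

Because $f_0$ may touch $a$ or $b$, we move the center slightly. By the Weierstrass theorem there is a trigonometric polynomial $q$ with $a<f_0+q<b$ on $[0,1]$. Put $f_n=f_0+q/\ln n$. For large $n$ we have $f_n\in\mathscr C$, and the values of $f_n$ are at distance at least $\eta/\ln n$ from $a$ and $b$, with $\eta>0$ fixed. Define

$$g_\theta=f_n+\sigma\xi,\qquad\text{so that}\qquad \|g_\theta-g_{\theta'}\|_J=|\theta-\theta'|.$$

Take any estimator satisfying (1.1). Let $\Lambda_\theta$ be the law of $Z^\tau$ when the response is $\Pi g_\theta$. For $f,f'\in\mathscr C$, Lemma 4.1 bounds the squared Hellinger distance between the laws of one pair $(Y,X)$ by

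$$\int_0^1h^2(f(x),f'(x))\,\pi(x)\,dx\le\tfrac14(1+\varepsilon)\|f-f'\|_J^2.$$

Hence Lemma 4.2 gives, for all $\theta,\theta'\in\mathbb R^{2N}$,

$$4h^2(\Lambda_\theta,\Lambda_{\theta'})\le(1+\varepsilon)n|\theta-\theta'|^2.$$

*Step 2 (Bayes risk).* Let $E$ denote expectation over both $\theta$ and the data. For each $x$, apply Lemma 4.3 with $T=\hat f_\tau(x)-f_n(x)$ and $u_j=\sigma(x)\varphi_j(x)$. This gives

$$E\bigl(\hat f_\tau(x)-g_\theta(x)\bigr)^2\ge\sigma^2(x)\sum_{k=1}^N\frac{2}{(1+\varepsilon)n+n/\lambda_k}.$$

Integrating over $x$, we obtain

$$E\|\hat f_\tau-g_\theta\|^2\ge\frac{2}{(1+\varepsilon)nF}\sum_{k=1}^N\frac{\lambda_k}{1+\lambda_k}. \tag{4.3}$$

*Step 3 (Cost of the projection).* Fix $d$, and let $A$ be the event $\{f_n+\sigma_d\xi\in\mathscr C\}$. We have

$$\sup_x|\sigma_d(x)\xi(x)|\le\sqrt2\,\sup_x|\sigma_d(x)|\sum_j|\theta_j|=O_P(N/\sqrt n)=o_P(1/\ln n).$$

So the two pointwise constraints in $\mathscr C$ hold with probability tending to 1. Also $q/\ln n\in(1-c)\mathscr G$ for large $n$. By (4.1) and the convexity of $\mathscr G$, it follows that $\Pr(A)\to1$.

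For every $f\in\mathscr C$, (2.1) gives $\|g_\theta-\Pi g_\theta\|^2\le(M/m)\|g_\theta-f\|^2$. Take $f=f_n+\sigma_d\xi$ on $A$ and $f=f_n$ off $A$. Since $E\xi^2(x)=V$ and $E\xi^4(x)=3V^2$ for all $x$, the Cauchy–Schwarz inequality yields

$$E\|g_\theta-\Pi g_\theta\|^2\le\frac Mm\,V\Bigl[\|\sigma-\sigma_d\|^2+F^{-1}\sqrt{3\Pr(A^c)}\Bigr].$$

The left side does not depend on $d$. Letting $n\to\infty$ and then $d\to\infty$ shows that it is $o(N/n)$.

The data are generated by $\Pi g_\theta\in\mathscr C$. Therefore Minkowski's inequality gives

$$\Bigl(\sup_{f\in\mathscr C}E_f\|\hat f_\tau-f\|^2\Bigr)^{1/2}\ge\bigl(E\|\hat f_\tau-\Pi g_\theta\|^2\bigr)^{1/2}\ge\bigl(E\|\hat f_\tau-g_\theta\|^2\bigr)^{1/2}-o\bigl(\sqrt{N/n}\bigr),$$

where the last term does not depend on the estimator. Inserting (4.3) and letting $\varepsilon\to0$ proves (4.2).

*Step 4 (The two classes).* Note that $\sigma_d\xi$ has no frequencies above $N+d$.

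For the hyperrectangle take $\lambda\equiv L$ and $N=\lfloor(\ln n-2\ln\ln n)/(2\alpha)\rfloor$. Every Fourier coefficient of $\sigma_d\xi$ is bounded by $\|\sigma_d\xi\|=O_P(\sqrt{\ln n/n})$, whereas $e^{-\alpha(N+d)}\ge e^{-\alpha d}\ln n/\sqrt n$. Thus (4.1) holds with $c=1/2$. Since $2N\sim\ln n/\alpha$, letting $L\to\infty$ in (4.2) gives (2.2).

For the ellipsoid fix $c\in(0,1)$. Take $N=\lfloor cW(nF)\rfloor$ and Pinsker's variance profile capped at $L$, namely $\lambda(t)=\min(L,\,t^{-\alpha}-1)$. The functions $\sigma_d\varphi_{2k-1}$ and $\sigma_d\varphi_{2k}$ have no frequencies above $k+d$, and their squared $L_2$-norms sum to $2\|\sigma_d\|^2\le2/F$. Hence

$$
\begin{aligned}
E\|\sigma_d\xi\|_\alpha^2&\le\frac2{nF}\sum_{k=1}^N\lambda_k\bigl(1+(2\pi(k+d))^{2\alpha}\bigr)\\
&=\frac{2N}{nF}(2\pi N)^{2\alpha}\Bigl[\int_0^1t^{2\alpha}\lambda(t)\,dt+o(1)\Bigr]\le c^{2\alpha+1}Q+o(1).
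\end{aligned}
$$

The last inequality uses (3.2) and $\int_0^1(t^\alpha-t^{2\alpha})\,dt=\alpha/((\alpha+1)(2\alpha+1))$.

Now $\|\sigma_d\xi\|_\alpha^2$ is a nonnegative quadratic form in independent standard normal variables. Its largest eigenvalue is at most

$$\bigl(1+(2\pi(N+d))^{2\alpha}\bigr)\sup_x\sigma_d^2(x)\,L/n=O(1/N).$$

The variance of such a form is at most twice its mean times its largest eigenvalue, so it tends to 0. Since $c^{2\alpha+1}<c^2$, Chebyshev's inequality gives (4.1).

As $L\to\infty$, the right side of (4.2) tends to $\int_0^1(1-t^\alpha)\,dt=\alpha/(\alpha+1)$. By (3.2), the lower limit in (2.3) is therefore at least $c$. Let $c\to1$. □

**PROOF OF LEMMA 4.1.** Under A2, the mean value inequality in $L_2(\mu)$ gives $4h^2(s,t)\le(s-t)^2\max I$, the maximum being taken between $s$ and $t$. The assertion follows because $\ln I$ is uniformly continuous on $K$.

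Now assume A1. Since $Ee^{L_n}\le1$, the variables $e^{L_n/2}$ are uniformly integrable. Therefore

$$\bigl(1-h^2(s_n,t_n)/2\bigr)^n=Ee^{L_n/2}\to e^{-u^2/8},$$

that is, $4nh^2(s_n,t_n)\to u^2$. This also holds for sequences defined only along a subsequence of $n$, since the missing terms can be filled in with $t_n=(a+b)/2$ and $u_n=u$.

Let $s_k\ne t_k$ be points of $K$ and put $e_k=I(t_k)(s_k-t_k)^2$. Taking $n=\lfloor1/e_k\rfloor$ and $u=\pm1$ along subsequences, we obtain

$$e_k\to0\quad\Longrightarrow\quad 4h^2(s_k,t_k)/e_k\to1. \tag{4.4}$$

It suffices to show that $I$ is continuous on $K$. Indeed, (4.4) then gives $4h^2(s,t)\sim I(t)(s-t)^2$ uniformly as $s-t\to0$, and $\ln I$ is uniformly continuous.

Let $t_k\to t$ with $t_k\ne t$. By (4.4), $4h^2(s,t)\sim I(t)(s-t)^2$ as $s\to t$. Hence the supremum $\omega_k$ of $h(s,t_k)$ over $s$ between $t$ and $t_k$ tends to 0, and it is positive for large $k$.

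Suppose that $I(t_k)(t_k-t)^2\ge\omega_k$ for infinitely many $k$. For these $k$ choose $s_k$ between $t$ and $t_k$ with $e_k=\omega_k$. Then $4h^2(s_k,t_k)/e_k\le4\omega_k\to0$, contrary to (4.4). So $I(t_k)(t_k-t)^2\to0$, and (4.4) gives $4h^2(t,t_k)\sim I(t_k)(t_k-t)^2$. Comparing the two equivalents yields $I(t_k)\to I(t)$. □

**PROOF OF LEMMA 4.2.** Let $p_k,p_k'$ be the two densities of $Z^k$, and let $\nu=1-h^2(P,P')/2$. Put $A_0=1$ and, for $k\ge1$,

$$A_k=\int_{\{\tau>k\}}\sqrt{p_kp_k'},\qquad B_k=\int_{\{\tau=k\}}\sqrt{p_kp_k'}.$$

The affinity of the two laws of $Z^\tau$ is $\sum_{k\ge1}B_k$. Since $\sqrt{p_kp_k'}\le(p_k+p_k')/2$, we have $\sum_{k\ge0}A_k\le n$.

The event $\{\tau>k\}$ depends only on $Z^k$, so $\nu A_k=A_{k+1}+B_{k+1}$. Summing over $k\ge0$ gives

$$1-\sum_{k\ge1}B_k=(1-\nu)\sum_{k\ge0}A_k\le n(1-\nu).\qquad\square$$

**PROOF OF LEMMA 4.3.** Let $S$ be the asserted bound. Put $U=T-u\cdot\theta$ and $\omega^2=EU^2$. We may assume that $S>0$ and $\omega<\infty$. Let $\gamma$ be the prior density, and let $G_s$ be the law $\gamma(\theta+s)\,d\theta\,\Lambda_{\theta+s}(dz)$.

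Under $G_s$, the variable $U$ is distributed as $U+u\cdot s$ is under $G_0$. Factor $dG_s-dG_0$ as $(\sqrt{dG_s}+\sqrt{dG_0})(\sqrt{dG_s}-\sqrt{dG_0})$ and apply the Cauchy–Schwarz inequality:

$$u\cdot s=\int U\,(dG_s-dG_0)\le(2\omega+|u\cdot s|)\,h(G_s,G_0).$$

On the other hand,

$$
\begin{aligned}
1-\tfrac12h^2(G_s,G_0)&=\int\sqrt{\gamma(\theta)\gamma(\theta+s)}\,\bigl[1-\tfrac12h^2(\Lambda_\theta,\Lambda_{\theta+s})\bigr]\,d\theta\\
&\ge\exp\Bigl(-\sum_j\frac{s_j^2}{8v_j}\Bigr)-\frac{\kappa|s|^2}{8}\ \ge\ 1-\frac18\sum_js_j^2(\kappa+v_j^{-1}).
\end{aligned}
$$

Take $s_j=tu_j/(\kappa+v_j^{-1})$ with $t>0$. Then $u\cdot s=tS$ and $h(G_s,G_0)\le t\sqrt S/2$. It follows that $\sqrt S\le\omega+tS/2$. Let $t\to0$. □

This completes the proof of the lower bound.

**PROOF OF THEOREM 3.1.** Below, $C$ denotes constants, and all estimates are uniform over $\theta,t\in K$ and $f\in\mathscr G$. Write $p_t=p(\cdot|t)$ and $\ell'_t=\ell'(\cdot|t)$.

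By R3 and the Cauchy–Schwarz inequality, $t\mapsto\psi_t$ is Lipschitz in $L_2(\mu)$. Hence $I$ is Lipschitz on $K$ and A2 holds. By R5, $\ell_t'\sqrt{p_t}=2\psi_t$. Thus $E_t\ell_t'=0$ and $E_t(\ell'_t)^2=I(t)$. Also $E_\theta(\ell_t'-\ell_\theta')^2\le C(t-\theta)^2$. Consequently, as $t\to\theta$,

$$\frac{E_\theta\ell_t'}{\theta-t}=\int\ell_t'\,(\sqrt{p_\theta}+\sqrt{p_t})\,\frac{\sqrt{p_\theta}-\sqrt{p_t}}{\theta-t}\,d\mu\to4\int\psi_\theta^2\,d\mu=I(\theta).$$

This identifies the linear term in the Taylor expansion of $E_\theta\ell'_t$ in $t$, whose remainder is controlled by $M_3$. Since $I$ is Lipschitz, we obtain

$$|E_\theta\ell_t'-I(t)(\theta-t)|\le C(t-\theta)^2,\qquad E_\theta(\ell_t')^2\le I(t)+C|t-\theta|. \tag{4.5}$$

Condition on the first $r$ observations, which fixes $\tilde f$, $N$ and the weights. Put $D=\|\tilde f-f\|$ and $\tilde F=F(\pi,\tilde f)$. By (4.5), the bias of $\hat\theta_j$ as an estimator of $\langle f,\varphi_j\rangle$ is at most $CD^2$ in absolute value. Its variance is at most

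$$\frac1{n-r}\int_0^1\varphi_j^2(x)\Bigl[\frac1{\pi(x)I(\tilde f(x))}+C|\tilde f(x)-f(x)|\Bigr]dx.$$

Set $w_j=0$ for $j>2N$, and let $B=\sum_j(1-w_j)^2\langle f,\varphi_j\rangle^2$. Pairing sines with cosines, we see that the conditional risk is at most

$$\bigl(\sqrt B+C\sqrt N\,D^2\bigr)^2+\frac{\tilde F^{-1}+CD}{n-r}\sum_jw_j^2. \tag{4.6}$$

For the hyperrectangle, $B\le C/n$ and $\sum_jw_j^2\sim\ln n/\alpha$. For the ellipsoid,

$$B\le\frac{Q}{(2\pi N)^{2\alpha}},\qquad \sum_jw_j^2\sim2N\,\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}.$$

In both cases, using (3.2) for the second,

$$B+(n\tilde F)^{-1}\sum_jw_j^2\le(1+o(1))R_n^*(\tilde f).$$

The number $\tilde F$ is bounded away from 0 and $\infty$, and $|\tilde F-F(\pi,f)|\le CD$. Hence $R_n^*(\tilde f)\le(1+CD)R_n^*(f)$ and $N/n\le CR_n^*(f)$. The ratio of (4.6) to $R_n^*(f)$ is therefore at most

$$1+o(1)+C\bigl(D+\sqrt n\,D^2+nD^4\bigr).$$

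By (3.1), the expectation of this expression tends to 1 uniformly in $f$.

For the reverse inequality, apply Theorem 2.1 with $f_0=0$ and $\tau=n$. For $\|f\|\le\rho$ we have $|F(\pi,f)-F(\pi,0)|\le C\rho$. Letting $\rho\to0$ shows that the lower limit of the supremum is at least 1. □
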